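# Banach spaces in which the Bernstein inequality holds for finite Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the Banach spaces in which sums of a bounded vector function along a finite Markov chain, not necessarily reversible, obey a large deviation bound governed by the spectral gap. There is a dichotomy. In the first case, the Bernstein inequality holds with the same variance term as for scalar functions, up to a remainder that is $o(N)$ uniformly over chains with a given gap. In the second case, sums of any prescribed length can have almost no cancellation, even along chains with arbitrarily small correlations. The first case occurs exactly when the Poisson equation can be solved with a uniform bound. For a superreflexive space, it occurs exactly when no expander family embeds weakly in the space, and the remainder then gains a power of $N$.

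## 1 Result

Let $s_0,s_1,\dots$ be a Markov chain on a finite set $\mathcal S$, with transition matrix $P$, positive stationary distribution $\mu$ and initial distribution $\mu^{(0)}$. Write $(\cdot,\cdot)$ for the scalar product of $L_2(\mu)$ and $\Pi$ for the projection on constants. The *spectral gap* is the largest $g\in[0,1]$ such that
$$(h,Ph)\le(1-g)(h,h)$$
for all real $h$ of mean zero. For a reversible chain it equals $\min(1,1-\lambda_2)$. We always assume $g>0$, but we do not assume reversibility. Let $\lambda(P)$ be the norm of $P-\Pi$ on $L_2(\mu)$, so that $g\ge1-\lambda(P)$.

Let $X$ be a real Banach space with norm $|\cdot|$, and let $f:\mathcal S\to X$ satisfy $\sum_s\mu_sf(s)=0$ and $|f|\le L$, where $L>0$. Put
$$S_N=\sum_{t=1}^Nf(s_t),\qquad \|f\|_2^2=\sum_s\mu_s|f(s)|^2,\qquad W=\|\mu^{(0)}/\mu\|_2 .$$
Following Kargin (2007), define the *principal variance*
$$\sigma^2=\sup_{u\in X^*,\,|u|\le1}\ \sum_s\mu_s\langle u,f(s)\rangle^2 .$$

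**Theorem 1** *The following properties of $X$ are equivalent. In each of them, the constants and the function $\omega$ depend on $X$ only.*

*(a) There are a constant $C$ and a function $\omega$, with $\omega(x)\to0$ as $x\to\infty$, such that for every chain, every $f$, every $N$ and every $t>0$,*
$$\Pr\Big\{|S_N|>2\sigma\sqrt{\frac{Nt}{g}}+\frac{CLt}{g}+LN\,\omega(gN)\Big\}\le5We^{-t}.$$

*(b) There are $C,c>0$ and $q<\infty$ such that for every chain, every $f$, every $N$ and every $\varepsilon\in(0,1]$,*
$$\Pr\{|S_N|\ge\varepsilon LN\}\le CW\exp(-c\,g\,\varepsilon^qN).$$

*(c) There are an integer $N\ge2$ and $\delta>0$ such that $\mathbb E|S_N|\le(1-\delta)LN$ for every stationary chain with $\lambda(P)\le\delta$ and every $f$.*

*(d) There is $\Gamma\ge1$ such that $\|f\|_2\le(\Gamma/g)\,\|f-Pf\|_2$ for every chain and every $f$.*

A space is superreflexive if it has an equivalent uniformly convex norm. For these spaces the conditions have a geometric form. An *expander family* is a sequence of finite graphs of uniformly bounded degree, with vertex sets $V_j$, in which every set $U$ of at most half of the vertices has at least $h\,\#U$ outgoing edges, for a fixed $h>0$. We say that $X$ *contains expanders* if, for some such family, there are maps $f_j:V_j\to X$ that give every edge length at most one and satisfy
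$$\frac1{(\#V_j)^2}\sum_{v,v'\in V_j}|f_j(v)-f_j(v')|\longrightarrow\infty .$$
Such maps are called a weak embedding. A coarse embedding of a family whose sizes tend to infinity gives an example after rescaling.

**Theorem 2** *A space with properties (a)–(d) does not contain expanders. Conversely, suppose that $X$ is superreflexive and does not contain expanders. Then $X$ has properties (a)–(d), and (a) holds with $\omega(x)=Cx^{-\beta}$ for some $C,\beta>0$. If in addition $X$ is $p$-uniformly smooth, $1<p\le2$, then (b) holds with $q=p/(p-1)$.*

In particular, a $2$-uniformly smooth space satisfies the dimension-free bound $CW\exp(-cg\varepsilon^2N)$ if and only if it does not contain expanders.

**Corollary 3** *Properties (a)–(d) hold for $X$ if and only if they hold for $X^*$. For a closed subspace $X_0$, they hold for $X$ if and only if they hold for both $X_0$ and $X/X_0$.*

**Remarks:**

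1. Put $\tilde\varepsilon=\varepsilon-L\omega(gN)$. When $\tilde\varepsilon>0$, property (a) gives
$$\Pr\{|S_N|>\varepsilon N\}\le5W\exp\Big(-\frac{g\,\tilde\varepsilon^{\,2}N}{4\sigma^2+2CL\tilde\varepsilon}\Big).$$
The leading coefficient $g/4\sigma^2$ is the same in every space. For small $g$ it is optimal already on the real line.

2. Condition (c) asks only for a slight improvement on the triangle inequality at a single length. If it fails, then for every $N$ and $\delta$ there is an example with $\lambda(P)\le\delta$ and $\mathbb E|S_N|>(1-\delta)LN$. Theorem 1 says that there is no intermediate behavior.

3. For a general space, the function $\omega$ given by the proof decreases extremely slowly. The exponent $\beta$ in Theorem 2 is not claimed to be optimal.

4. The conditions in Theorem 1 involve nonreversible chains. For superreflexive $X$ it is enough to check them on reversible chains. Indeed, the proof that each condition excludes expanders stays within that class.

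**Example 4** *Interpolation spaces*

Let $X=[X_0,H]_\theta$ be a complex interpolation space, with $H$ a Hilbert space and $\theta>0$. Then $P-\Pi$ has norm at most $2\lambda(P)^\theta$ on $L_2(\mu;X)$. Hence $\|f\|_2\le2\|f-Pf\|_2$ when $\lambda(P)$ is small, and (d) follows as at the end of the proof of Lemma 9. This covers $L_p$ and the Schatten classes for $1<p<\infty$. When $p<2$, the bound (a) has an exponent of order $g\varepsilon^2N/L^2$ for large $N$, although (b) cannot hold in these spaces with $q<p/(p-1)$. By Corollary 3, every twisted sum of two such spaces also satisfies (a).

**Example 5** *Spaces in which the inequality fails*

The space $\ell_1$ does not contain expanders [Linial, London and Rabinovich (1995)], but independent signed coordinate vectors violate (c). So superreflexivity cannot simply be dropped from Theorem 2.

Cheng and Wang (2026) constructed a superreflexive space whose sphere does not embed uniformly in Hilbert space. Their obstruction is a sequence of maps from expanders to the sphere, which becomes a weak embedding after rescaling. By Theorems 1 and 2, even (c) fails in such a space, although independent sums in it obey a uniform law of large numbers. This example is not used in the proofs.

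Inequalities of this kind tell us how long a Markov chain Monte Carlo run must be to estimate a vector mean in a given norm. The state space is usually enormous, so its size should not enter the bound.

For real functions the basic results are due to Gillman (1998) and Lezaud (1998). Kargin (2007) treated functions with values in an $m$-dimensional Hilbert space. His rate is governed by the principal variance and is free of $m$, but his prefactor depends on $m$. Naor, Rao and Regev (2020) obtained dimension-free bounds of the form (b), with $q=2$, in Hilbert space and in $L_p$ for $p\ge2$. In their Remark 5 they asked what is required of a Banach space for such a phenomenon to hold. Theorems 1 and 2 answer this question for the forms (a) and (b), and for the exponent $q=2$ among $2$-uniformly smooth spaces. That remark also announces further work by Naor, which I have not seen.

Other known results restrict the norm, the function or the chain. Garg, Lee, Song and Srivastava (2018) treat the operator norm of matrices, with a dimensional prefactor. Rao (2019) allows any norm, but each summand is a scalar multiple of a fixed vector. Kachaiev, Villa and Rosasco (2026) treat Hilbert-valued functions of uniformly ergodic chains.

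For independent summands, the equivalence of a condition like (c) with the law of large numbers goes back to Beck (1962). The passage from the mean of $|S_N|$ to its tail is then supplied by the inequalities of Yurinskii (1976) and Talagrand (1996). Their Markov analogues, such as those of Samson (2000) and Adamczak (2008), involve mixing or regeneration constants that the gap does not control. This is the main obstacle to proving (a).

The relation between Poincaré inequalities and norms of Markov operators in uniformly convex spaces is developed by Mendel and Naor (2014). Related operator conditions are studied by Pisier (2010).

## 2 Proof

### 2.1 Outline

Each of (a) and (b) implies (c), with $\delta=1/2$ and $N$ large. A truncation shows that (c) implies (d). The work lies in deducing (a) and (b) from (d).

Condition (d) forces a long product of Markov operators, each with a scalar gap, to be small on $X$-valued functions of mean zero. We apply this to the operators that pass from a piece of the trajectory to one of its halves, chosen at random. Their product computes $S_N/N$. This gives a law of large numbers, and then (b).

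For (a), we repeat the argument on an event of exponentially small probability. Conditioning on the event may destroy the gap. However, a measure on the event that minimizes a suitable difference of entropies has a gap again, outside a small set. It follows that $S_N/N$ stays close to a set with a bounded covering number. The scalar inequality then has to be applied in only boundedly many directions.

The entropy argument is related in spirit to the decompositions of measures in Austin (2018). The link between entropy inequalities and maximal correlation is due to Ahlswede and Gács (1976).

From now on $L=1$, unless another normalization is specified. We call a chain *fast* if it is stationary and $\lambda(P)\le e^{-1}$. An *$n$-block* is a string of $n$ consecutive states, and $\mu_n$ is its stationary law. States and blocks of probability zero are discarded. We write $\nu(u)$ for the integral of $u$ with respect to $\nu$. The *maximal correlation* $\rho(Z,Z')$ is the supremum of the correlations between real functions of $Z$ and of $Z'$.

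### 2.2 Three preliminary estimates

Let $Q=(I+P)/2$. For real $h$ of mean zero,
$$\|Qh\|_2^2\le\tfrac12\|h\|_2^2+\tfrac12(h,Ph)\le(1-g/2)\|h\|_2^2 .$$
Therefore
$$\lambda(Q^k)\le e^{-gk/4}. \tag{1}$$
This allows us to reduce convex estimates to fast chains.

**Lemma 6** *Let $s=(s_t)$ be stationary with gap $g$, and let $N\ge1$. There are an integer $n\ge2gN/5$ and a fast chain $(y_i)$ with stationary distribution $\mu$, defined jointly with $s$, such that*
$$\Big|\frac{S_N}N-\mathbb E\Big[\frac1n\sum_{i=1}^nf(y_i)\,\Big|\,s\Big]\Big|\le\frac4{\sqrt n}.$$

**Proof:** Put $\ell=\lceil4/g\rceil$, $n=\lceil2N/\ell\rceil$ and $m=n\ell$. Let $B_k$ be the sum of the first $k$ terms of a sequence of independent fair bits. Let $U$ be uniform on $\{0,\dots,\ell-1\}$, with $U$, the bits and $s$ independent. Then $y_i=s_{B_{U+(i-1)\ell}}$ is a stationary chain with matrix $Q^\ell$, and it is fast by (1).

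Denote the conditional expectation in the statement by $V$. The identity
$$\sum_{0\le t<B_m}f(s_t)=\sum_{0\le k<m}(B_{k+1}-B_k)f(s_{B_k})$$
shows that the left side has conditional expectation $mV/2$. Since $0\le m/2-N\le\ell/2$,
$$\frac m2\Big|V-\frac{S_N}N\Big|\le\mathbb E|B_m-N|+2+\Big(\frac m2-N\Big)\le\frac{\sqrt m}2+\ell+2 .$$
Divide by $m/2$ and use $\ell\ge4$. $\square$

**Lemma 7** *Let $Y_1,\dots,Y_{2K}$ be consecutive $n$-blocks of a fast chain, and let $u\ge0$ be a function of an $n$-block. Then*
$$\mathbb E\prod_{i=1}^{2K}u(Y_i)^{1/2}\le\big(\mu_n(u)+e^{-n}\max u\big)^K .$$

**Proof:** The odd blocks form a stationary chain whose matrix $R$ has $\lambda(R)\le e^{-n}$. Let $D$ be multiplication by $\sqrt u$. Then
$$\mathbb E\prod_{i\text{ odd}}u(Y_i)=\big(\sqrt u,(DRD)^{K-1}\sqrt u\big).$$
Writing $R=\Pi+(R-\Pi)$ gives $\|DRD\|\le\mu_n(u)+e^{-n}\max u$. The same holds for the even blocks, and the Cauchy–Schwarz inequality finishes the proof. $\square$

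The next lemma is a version of Lezaud's inequality. We include a proof that covers our definition of the gap.

**Lemma 8** *If $u\in X^*$ and $|u|\le1$, then for $t>0$,*
$$\Pr\big\{\langle u,S_N\rangle>2\sigma\sqrt{Nt/g}+2t/g\big\}\le4We^{-t}.$$

**Proof:** Let $0<\theta<g/2$ and $h=\theta\langle u,f\rangle$. Consider the perturbed matrix $A=e^{h/2}Pe^{h/2}$, and put $\kappa=\theta^2\sigma^2/(g-\theta)<1$. Write a real function as $v=a+v_0$, with $a$ constant and $v_0$ of mean zero. Then
$$(v,hv)\le2|a|\theta\sigma\|v_0\|_2+\theta\|v_0\|_2^2\le\kappa a^2+g\|v_0\|_2^2 .$$
Since $e^{-h}\ge1-h$, it follows that
$$(v,e^{-h}v)\ge(1-\kappa)\big(a^2+(1-g)\|v_0\|_2^2\big)\ge(1-\kappa)(v,Pv).$$
The entries of $A$ are nonnegative. So its numerical radius $w(A)$, the supremum of $|(x,Ax)|$ over complex unit vectors, is at most $(1-\kappa)^{-1}$.

Berger's inequality states that $w(A^N)\le w(A)^N$ [see Pearcy (1966)]. Hence $\|A^N\|\le2w(A)^N$, and
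$$\mathbb Ee^{\theta\langle u,S_N\rangle}=\big(e^{-h/2}\mu^{(0)}/\mu,\ A^Ne^{h/2}\big)\le2e^\theta W(1-\kappa)^{-N}\le4W\exp\frac{N\sigma^2\theta^2}{g-2\theta}.$$
Apply Markov's inequality and optimize in $\theta$. $\square$

### 2.3 From cancellation to the Poisson equation

**Lemma 9** *Property (c) implies property (d).*

**Proof:** We may assume $\delta\le1/5$. Take a stationary chain with $\lambda(P)\le\delta$ and a mean-zero $f$, normalized here by $\|f\|_2=1$. Put $h=|f|$ and $\tau=\delta/12$. We first bound $\|S_N/N\|_2$.

The variance of the average of $h(s_1),\dots,h(s_N)$ is at most
$$\frac{1+\delta}{N(1-\delta)}\operatorname{Var}h\le\frac34\operatorname{Var}h .$$
So if $\operatorname{Var}h\ge\tau^2$, the triangle inequality gives $\|S_N/N\|_2^2\le1-\tau^2/4$.

Otherwise $\|(h-1)_+\|_2\le\tau$, because $\mu(h)\le1$. Let $f'$ be the function $f/\max(1,h)$ minus its mean. Then $|f'|\le1+\tau$ and $\|f-f'\|_2\le2\tau$. Applying (c) to $f'$, we get
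$$\|S_N/N\|_2\le(1+\tau)\sqrt{1-\delta}+2\tau\le1-\delta/4 .$$

In both cases $\|S_N/N\|_2\le1-\delta'$, where $\delta'=\tau^2/8$. Conditioning on $s_0$ gives the same bound for $N^{-1}\sum_{t=1}^NP^tf$. Since $\|f-P^tf\|_2\le t\|f-Pf\|_2$, we obtain
$$\delta'\|f\|_2\le N\|f-Pf\|_2 .$$

For a general chain, apply this to $Q^k$ with $k=\lceil4g^{-1}\log(1/\delta)\rceil$. This is allowed by (1), and $\|f-Q^kf\|_2\le(k/2)\|f-Pf\|_2$. $\square$

### 2.4 From the Poisson equation to an exponential bound

In Sections 2.4–2.7 we assume (d).

**Lemma 10** *Let $Z_0,\dots,Z_J$ be a Markov chain with finitely many values, not necessarily homogeneous. Suppose that $\rho(Z_{j-1},Z_j)\le\eta<1$ for all $j$. If $F(Z_0)$ is $X$-valued and has mean zero, then*
$$\big\|\mathbb E[F(Z_0)\mid Z_J]\big\|_2\le\frac{\Gamma^2}{(1-\eta)^2(J+1)}\,\|F(Z_0)\|_2 .$$

**Proof:** Define a homogeneous chain on tuples $(z_0,\dots,z_J)$ as follows. For $1\le j\le J$, draw the new coordinate $z'_{j-1}$ from the law of $Z_{j-1}$ given $Z_j=z_j$. Draw $z'_J$ from the law of $Z_J$. Make all the draws independently.

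The product of the laws of the $Z_j$ is stationary. Up to a permutation of the factors, the transition operator $R$ is a tensor product. Each factor preserves constants and means, and has norm at most $\eta$ on mean-zero functions. Thus $\lambda(R)\le\eta$, as in Witsenhausen (1975).

Let $F_j(Z_j)=\mathbb E[F(Z_0)\mid Z_j]$, and put
$$G_1=\sum_{j=0}^JF_j(z_j),\qquad G_2=\sum_{j=0}^J(j+1)F_j(z_j).$$
The operator $R$ sends $F_j(z_j)$ to $F_{j+1}(z_{j+1})$ for $j<J$, and it sends $F_J(z_J)$ to zero. Hence $(I-R)G_2=G_1$ and $(I-R)G_1=F_0(z_0)$. Two applications of (d) give
$$\|G_2\|_2\le\Gamma^2(1-\eta)^{-2}\|F_0\|_2 .$$
Finally, $(J+1)F_J$ is the conditional expectation of $G_2$ given $z_J$. $\square$

**Lemma 11** *There are $C_0\ge1$ and $\alpha\in(0,1/2]$ such that for every fast chain, every $f$ and every $n$,*
$$\mathbb E|S_n|\le C_0n^{1-\alpha}. \tag{2}$$
*If $X$ is $p$-uniformly smooth, one can take $\alpha=1-1/p$.*

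**Proof:** Start from a stationary block whose length is a large power of two. Repeatedly pass to its left or right half with equal probabilities, and call the resulting block of length $2^j$ $Z_j$. These blocks form a Markov chain.

The two halves of $Z_{j+1}$ have the same law, and their maximal correlation is at most $e^{-1}$. Therefore
$$\rho(Z_j,Z_{j+1})^2\le\frac{1+e^{-1}}2\le\Big(\frac56\Big)^2 .$$
The average of $f$ over $Z_{j+J}$ is the conditional expectation of its average over $Z_j$. Put $a_j=\|2^{-j}S_{2^j}\|_2$ and $J=\lceil72\Gamma^2\rceil$. Lemma 10 gives $a_{j+J}\le a_j/2$. This proves (2) with $\alpha=1/J$ for powers of two, and the binary expansion of $n$ gives the general case.

For the last assertion we use the martingale approximation of Gordin (1969). By (d), we can write $f=h-Ph$ with $\|h\|_2\le2\Gamma$. Then
$$S_n=\sum_{t=1}^n\big(h(s_t)-Ph(s_{t-1})\big)+Ph(s_0)-Ph(s_n).$$
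In a $p$-uniformly smooth space, martingale differences satisfy $\mathbb E|\sum d_t|^p\le C\sum\mathbb E|d_t|^p$ [Pisier (1975)]. So $\mathbb E|S_n|\le C_0n^{1/p}$. $\square$

**Lemma 12** *Inequality (2) implies (b) with $q=1/\alpha$.*

**Proof:** For a fast chain put $M_n(\theta)=\mathbb Ee^{\theta|S_n|}$. For $0<\theta\le1/2$, Lemma 7 gives
$$M_{2Kn}(\theta/2)\le\big(M_n(\theta)+e^{-n/2}\big)^K. \tag{3}$$

Let $\theta_n=n^{\alpha-1}/(300C_0)$. We claim that $M_n(\theta_n)\le2$ whenever $n$ is a power of $16$. This is immediate for $n=1$ and $n=16$. For the inductive step, use
$$e^{x/2}\le1+15x+e^{-5}e^x\qquad(x\ge0).$$
Together with (2), this gives $M_n(\theta_n/2)\le1+1/20+2e^{-5}$. Since $\theta_{16n}\le\theta_n/4$, inequality (3) yields
$$M_{16n}(\theta_{16n})\le\big(1+1/20+2e^{-5}+e^{-8}\big)^8\le2 .$$
This proves the claim. Now expand an arbitrary $n$ in base $16$ and use the triangle inequality for the norm $\inf\{a:\mathbb Ee^{|\xi|/a}\le2\}$. We find that $M_n(c_1n^{\alpha-1})\le2$ for all $n$, where $c_1=1/(6000C_0)$.

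Given $\varepsilon\in(0,1]$, put $k=\lceil(16/(c_1\varepsilon))^{1/\alpha}\rceil$ and $\theta=c_1k^{\alpha-1}$. Write $n=2Kk+r$ with $0\le r<2k$. By (3) and the Cauchy–Schwarz inequality,
$$M_n(\theta/4)\le\big(3^KM_r(\theta/2)\big)^{1/2}\le2e^{n/k}.$$

Take a stationary chain with gap $g$, and let $n$ be given by Lemma 6. If $\varepsilon\ge8/\sqrt n$, the inequalities of Jensen and Markov give
$$\Pr\{|S_N|\ge\varepsilon N\}\le2\exp\Big(\frac nk+\theta\sqrt n-\frac{\theta\varepsilon n}4\Big)\le2e^{-n/k}.$$
This is the required bound, because $n\ge2gN/5$ and $k\le C\varepsilon^{-1/\alpha}$. If $\varepsilon<8/\sqrt n$, then $\varepsilon^{1/\alpha}n\le64$, and the bound holds after an adjustment of the constants. For another initial distribution, the probability of an event is at most $W$ times the square root of its stationary probability. $\square$

### 2.5 Recovering a gap on a rare event

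Write $H(\nu\,|\,\nu_*)=\nu(\log(\nu/\nu_*))$ for the relative entropy. We use two standard bounds, for $V\ge0$ and $t>0$:
$$\nu(\log V)\le H(\nu\,|\,\nu_*)+\log\nu_*(V),\qquad \nu\{\nu/\nu_*>e^t\}\le\frac{H(\nu\,|\,\nu_*)+1}t. \tag{4}$$

Fix a fast chain and integers $n,K\ge1$. Given a probability measure $\nu$ on $2Kn$-blocks, draw $y$ from $\nu$. Cut $y$ into $2K$ consecutive $n$-blocks, and let $z$ be one of them, chosen uniformly. Let $\pi$ be the law of $(y,z)$, let $\bar\nu$ be the law of $z$, and put $r=\bar\nu/\mu_n$.

**Lemma 13** *Let $\beta\ge1$ and $0<b\le n$. Suppose that $\mu_{2Kn}(A)\ge e^{-\beta K}$. Then there is a probability measure $\nu$ on $A$ such that, with $G=\{r<e^b\}$,*
$$H(\nu\,|\,\mu_{2Kn})\le4\beta K,\qquad\bar\nu(G^c)\le6\beta/b, \tag{5}$$
*and*
$$\big|\operatorname{Cov}_\pi(v(y),u(z))\big|\le\sqrt{2/K}\;\|v\|_{L_2(\nu)}\|u\|_{L_2(\bar\nu)} \tag{6}$$
*for all real $v$ and all real $u$ that vanish outside $G$.*

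**Proof:** Abbreviate $H(\nu)=H(\nu\,|\,\mu_{2Kn})$. Define a convex, continuous function by
$$\varphi(x)=\begin{cases}x\log x,&0\le x\le e^b,\\ (b+1)x-e^b,&x\ge e^b.\end{cases}$$
Put $\Phi(\nu)=\mu_n(\varphi(r))$. This is nonnegative by Jensen's inequality.

Let $r_b=\min(r,e^b)$, and let $V(y)$ be the product of the values of $r_b^{1/2}$ on the $2K$ parts of $y$. Lemma 7 gives $\mu_{2Kn}(V)\le2^K$. So by (4), every $\nu$ satisfies
$$K\,\bar\nu(\log r_b)\le H(\nu)+K\log2. \tag{7}$$
Since $\varphi(r)\le r\log r_b+r$, it follows that $K\Phi(\nu)\le H(\nu)+2K$.

Choose $\nu$ to minimize
$$H(\nu)-\tfrac K2\Phi(\nu)$$
among the probability measures on $A$. Comparison with $\mu_{2Kn}(\cdot\mid A)$ shows that the minimum is at most $\beta K$. Thus $H(\nu)/2-K\le\beta K$, which gives the first part of (5). The second part follows from (7), because
$$\bar\nu(\log r_b)\ge b\,\bar\nu(G^c)-e^{-1}.$$

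To prove (6), let $\nu(v)=0$ and put $\nu_t=(1+tv)\nu$ for small $|t|$. The corresponding density on $n$-blocks is $(1+t\bar v)r$, where $\bar v=\mathbb E_\pi[v\mid z]$. Taylor's formula gives
$$H(\nu_t)+H(\nu_{-t})-2H(\nu)=t^2\nu(v^2)+o(t^2).$$
Using Taylor's formula on $G$ and convexity on $G^c$, we also have
$$\Phi(\nu_t)+\Phi(\nu_{-t})-2\Phi(\nu)\ge t^2\,\bar\nu(1_G\bar v^2)+o(t^2).$$
Minimality forces $\bar\nu(1_G\bar v^2)\le(2/K)\nu(v^2)$. The Cauchy–Schwarz inequality now gives (6). $\square$

Lemma 10 needs exact marginals and allows no exceptional set. The next lemma repairs $\pi$. It also allows a large change in the law of $z$.

**Lemma 14** *Suppose that (6) holds. Let $\nu'$ be a probability measure on $n$-blocks. Let $w$ be a function that vanishes outside $G$ and satisfies*
$$0\le w\le D,\qquad w\bar\nu\le\nu',\qquad\bar\nu(w)=1-m,$$
*where $0<m<1$. If $K\ge72D/m^2$, there is a coupling $\pi'$ of $\nu$ and $\nu'$, with maximal correlation at most $1/2$, such that*
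$$\sum_{y,z}|\pi'(y,z)-w(z)\pi(y,z)|\le2m. \tag{8}$$

**Proof:** Put $\tau=\sqrt{2D/K}\le m/6$ and $\tilde w(y)=\mathbb E_\pi[w\mid y]$. The mean of $\tilde w$ is $1-m$. By (6) and $\bar\nu(w^2)\le D$, its standard deviation is at most $\tau$.

Let $\chi=1/\max(1,\tilde w)$ and $\pi''=\chi(y)w(z)\pi$. We have
$$0\le1-\chi\le(\tilde w-1)_+,\qquad\|(\tilde w-1)_+\|_{L_2(\nu)}\le\tau .$$
So $w\pi-\pi''$ is nonnegative and has mass at most $\tau$. The mass of $\pi''$ is $1-m'$, with $m\le m'\le m+\tau$.

The marginals of $\pi''$ are $(1-a)\nu$ and $(1-a')\nu'$, where $a=(1-\tilde w)_+$ and $0\le a'\le1$. Define
$$\pi'=\pi''+\frac{(a\nu)\otimes(a'\nu')}{m'}.$$
This is a coupling of $\nu$ and $\nu'$, and the sum in (8) is at most $m'+\tau\le2m$.

Let $v\in L_2(\nu)$ and $u\in L_2(\nu')$ have mean zero and norm one. Then
$$|\nu(\chi v)|\le\tau,\qquad|\bar\nu(wu)|\le1,\qquad\bar\nu(w^2u^2)\le D .$$
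Applying (6) to $\chi v$ and $wu$ gives $|\pi''(vu)|\le2\tau$. The standard deviation of $a$ is at most $\tau$, so $|\nu(av)|\le\tau$. Altogether,
$$|\pi'(vu)|\le2\tau+\tau/m\le1/2. \qquad\square$$

### 2.6 Reduction to a bounded number of directions

For an $X$-valued function $F$ of an $n$-block, define
$$\mathcal C(F)=\{\mu_n(wF):\ 0\le w\le e^n,\ \mu_n(w)\le1\}.$$
This set is compact and convex, and it contains zero. In this section $F$ need not have mean zero.

**Lemma 15** *There are $\gamma,c\in(0,1)$ and $n_*$, and for each $n\ge n_*$ an integer $M(n)\ge2$, with the following property. Take any fast chain and any function $F$ of an $n$-block with $|F|\le1$. Let $\bar F$ be the average of $F$ over $M=M(n)$ consecutive $n$-blocks. Then*
$$\Pr\{\operatorname{dist}(\bar F,\mathcal C(F))>\gamma\}\le e^{-cMn}. \tag{9}$$
*If $X$ is uniformly convex, $M$ can be chosen independently of $n$.*

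**Proof:** Write $\mathcal C=\mathcal C(F)$. We first treat a general space.

*Choice of parameters.* Put
$$J=\lceil64\Gamma^2\rceil,\qquad\delta=\frac1{44J},\qquad c_j=\Big(\frac\delta{24}\Big)^j,\qquad a_j=\frac12-3(J-j)\delta .$$
Take $\gamma=1/2$, $c=c_J$ and $n_*=\lceil1/c\rceil$. Starting from $n_0=n$, define
$$D_j=\delta^{-1}e^{5n_j/\delta},\qquad K_j=\lceil72D_j/\delta^2\rceil,\qquad n_{j+1}=2K_jn_j ,$$
and let $M=n_J/n$. Let $F_j$ be the average of $F$ over the $n$-blocks that make up an $n_j$-block. Thus $F_0=F$ and $F_J=\bar F$.

Suppose that (9) fails. Let $h(u)=\max_{x\in\mathcal C}\langle u,x\rangle$, which is a nonnegative convex function on $X^*$. We construct, for $j=J,\dots,0$, a set $A_j$ of $n_j$-blocks and a function $\phi_j$ with values in the unit ball of $X^*$ such that
$$\mu_{n_j}(A_j)\ge e^{-c_jn_j},\qquad p_j:=\langle\phi_j,F_j\rangle-h(\phi_j)\ge a_j\quad\text{on }A_j. \tag{10}$$
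For $A_J$ we take the event in (9). The Hahn–Banach theorem supplies $\phi_J$.

*Passing to shorter blocks.* Suppose that $A_{j+1}$ and $\phi_{j+1}$ are given. Apply Lemma 13 to $A_{j+1}$, with block length $n_j$ and
$$K=K_j,\qquad\beta=2c_{j+1}n_j\ge1,\qquad b=6\beta/\delta=c_jn_j/2 .$$
Denote the resulting measure on $A_{j+1}$ by $\nu_{j+1}$, and the associated objects by $\pi_j$, $\bar\nu_j$, $r_j$ and $G_j$. By (5),
$$H(\nu_{j+1}\,|\,\mu_{n_{j+1}})\le4n_{j+1},\qquad\bar\nu_j(G_j^c)\le\delta .$$

On the support of $\bar\nu_j$, put $\phi_j(z)=\mathbb E_{\pi_j}[\phi_{j+1}(y)\mid z]$. Since $\mathbb E_{\pi_j}[F_j(z)\mid y]=F_{j+1}(y)$ and $h$ is convex,
$$\bar\nu_j(p_j)\ge\nu_{j+1}(p_{j+1})\ge a_j+3\delta .$$
As $p_j\le1$ and $a_j\ge0$, this implies $\bar\nu_j\{p_j\ge a_j\}\ge3\delta$. Define
$$A_j=\{p_j\ge a_j\}\cap G_j\cap\{r_j\ge\delta\}.$$
We have $\bar\nu_j\{r_j<\delta\}\le\delta$, so $\bar\nu_j(A_j)\ge\delta$. Since $b\ge6/\delta$, it follows that $\mu_{n_j}(A_j)\ge\delta e^{-b}\ge e^{-2b}$. This proves (10).

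At the last level, put $\nu_0=\mu_n(\cdot\mid A_0)$. Its density is at most $e^n$. Hence $H(\nu_0\,|\,\mu_n)\le n$, and the vector $x=\nu_0(F)$ belongs to $\mathcal C$.

*Joining the levels.* Let $0\le j<J$. By (4), we have $\nu_j/\mu_{n_j}\le e^{5n_j/\delta}$ outside a set of $\nu_j$-measure at most $\delta$. The measure $\nu_j$ lives on $A_j\subset G_j$, where $r_j\ge\delta$. Restrict the density $\nu_j/\bar\nu_j$ to the complement of the exceptional set, and multiply it by a suitable constant at most one. This produces a function $w_j$ that satisfies the assumptions of Lemma 14, with $\nu'=\nu_j$, $D=D_j$ and $m=\delta$.

We obtain a coupling $\pi'_j$ of $\nu_{j+1}$ and $\nu_j$. Join these couplings into a Markov chain $Z_0,\dots,Z_J$. Then $Z_j$ has law $\nu_j$, and $\rho(Z_j,Z_{j+1})\le1/2$.

For every $z\in A_j$, the definition of $\phi_j$ gives
$$\sum_yw_j(z)\pi_j(y,z)\big(\phi_{j+1}(y)-\phi_j(z)\big)=0 .$$
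So (8) implies
$$\mathbb E\big|\mathbb E[\phi_{j+1}(Z_{j+1})\mid Z_j]-\phi_j(Z_j)\big|\le4\delta .$$
Summing over $j$ and using the Markov property,
$$\mathbb E\big|\mathbb E[\phi_J(Z_J)\mid Z_0]-\phi_0(Z_0)\big|\le4J\delta .$$
Now $\langle\phi_0,x\rangle\le h(\phi_0)$ and $|F-x|\le2$. By (10) and Lemma 10,
$$\frac12-3J\delta\le\mathbb E\langle\phi_0(Z_0),F(Z_0)-x\rangle\le8J\delta+\mathbb E\langle\phi_J(Z_J),F(Z_0)-x\rangle\le8J\delta+\frac{8\Gamma^2}{J+1}.$$
This gives $1/2\le1/4+1/8$, a contradiction.

*The uniformly convex case.* Here one level is enough. Fix $m>0$ with $10\Gamma\sqrt m+m<1/2$. Choose $\gamma\in[1/2,1)$ so that every random vector $\xi$ in the unit ball with $|\mathbb E\xi|>\gamma$ satisfies $\mathbb E|\xi-\mathbb E\xi|^2\le m$. Such a $\gamma$ exists by uniform convexity, because $|\mathbb E\xi|\le\mathbb E|(\xi+\xi')/2|$ for an independent copy $\xi'$. Put
$$c=m/12,\qquad n_*=\lceil1/c\rceil,\qquad K=\lceil72/m^2\rceil,\qquad M=2K .$$

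If (9) fails, apply Lemma 13 to its event, with $\beta=2cn$ and $b=n$. Then $\bar\nu(G^c)\le m$. On the event we have $|\bar F|>\gamma$, so
$$\mathbb E_\pi|F(z)-\bar F(y)|^2\le m .$$
Apply Lemma 14 with $\nu'=\bar\nu$, $D=1$ and $w$ a multiple of $1_G$. It gives $\sum|\pi'-\pi|\le3m$, and therefore $\mathbb E_{\pi'}|F(z)-\bar F(y)|^2\le13m$.

Consider the chain that moves from $y$ to $z$ and then to a new $y'$, using the conditional laws of $\pi'$. Its gap is at least $3/4$. By (d),
$$\|\bar F-\nu(\bar F)\|_{L_2(\nu)}\le\frac{4\Gamma}3\cdot2\sqrt{13m}\le10\Gamma\sqrt m .$$
The mean $\nu(\bar F)=\bar\nu(F)$ is within $m$ of $\mu_n(r1_GF)\in\mathcal C$. Hence the $\nu$-average of $\operatorname{dist}(\bar F,\mathcal C)$ is less than $1/2$. This contradicts the fact that the distance exceeds $\gamma$ on the support of $\nu$. $\square$

**Lemma 16** *Let $F$ be a function of an $n$-block with $|F|\le1$, and let $0<\varepsilon<1$. Then $\mathcal C(F)$ can be covered by at most $\exp(Cn\varepsilon^{-1/\alpha})$ balls of radius $\varepsilon$. Here $C$ depends only on $X$.*

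**Proof:** Let the points $x_i=\mu_n(w_iF)$ of $\mathcal C(F)$ have mutual distances greater than $\varepsilon$. Add a state $*$ with $F(*)=0$, and complete $w_i\mu_n$ to a probability measure $\nu_i$ by placing the remaining mass at $*$. Then $\nu_i\le2e^n\mu'$, where $\mu'=(\mu_n+\delta_*)/2$.

Apply (2) to independent samples from $\nu_i$. For some $k\le C\varepsilon^{-1/\alpha}$, the mean of $F$ over $k$ samples lies within $\varepsilon/2$ of $x_i$ with probability at least $1/2$. These events are disjoint for different $i$. Each has probability at least $\frac12(2e^n)^{-k}$ under $(\mu')^{\otimes k}$. So there are at most $2(2e^n)^k$ points, and a maximal separated set gives the covering. $\square$

**Lemma 17** *There is $c'\in(0,1)$, and for each $\varepsilon\in(0,1)$ a number $T=T(\varepsilon)\ge1$, with the following property. For every fast chain and every $f$, there is a compact convex set $\mathcal K$, covered by at most $e^T$ balls of radius $\varepsilon$, such that*
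$$\mathbb E\exp\big(c'n\operatorname{dist}(S_n/n,\mathcal K)\big)\le e^{\varepsilon n+T}\qquad\text{for all }n\ge1. \tag{11}$$
*If $X$ is superreflexive, $T$ can be bounded by a polynomial in $1/\varepsilon$.*

**Proof:** Take the constants of Lemma 15, and let $R$ be the least integer with $\gamma^R\le\varepsilon/2$. Put
$$\ell_0=\max(n_*,\lceil2/\varepsilon\rceil),\qquad\ell_{k+1}=M(\ell_k)\,\ell_k .$$

We define functions $F_k$ of an $\ell_k$-block with $|F_k|\le\gamma^k$. Let $F_0$ be the block average of $f$. Given $F_k$, let $\bar F_k$ be its average over the parts of an $\ell_{k+1}$-block. Call that block *bad* if
$$\operatorname{dist}(\bar F_k,\mathcal C(F_k))>\gamma^{k+1}.$$
By Lemma 15, applied to $\gamma^{-k}F_k$, this has probability at most $e^{-c\ell_{k+1}}$. On bad blocks put $F_{k+1}=0$. On the others, let $F_{k+1}$ be $\bar F_k$ minus a nearest point of $\mathcal C(F_k)$. Set
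$$\mathcal K=\mathcal C(F_0)+\dots+\mathcal C(F_{R-1}).$$

Let $n'$ be the largest multiple of $2\ell_R$ not exceeding $n$. Partition the first $n'$ steps into $\ell_{k+1}$-blocks, and let $B_k$ be the total length of the bad ones. All the sets $\mathcal C(F_k)$ are convex and contain zero. Successive averaging therefore gives
$$n\operatorname{dist}(S_n/n,\mathcal K)\le2\ell_R+\gamma^Rn+\sum_{k<R}\gamma^kB_k .$$

Apply Lemma 7 to the function that equals $e^{c\ell_{k+1}}$ on bad blocks and $1$ elsewhere. It gives
$$\mathbb Ee^{cB_k/2}\le3^{n'/(2\ell_{k+1})}\le e^{\varepsilon n/2}.$$
Hölder's inequality with weights $(1-\gamma)\gamma^k$ now proves (11), with $c'=c(1-\gamma)/2$ and any $T\ge2\ell_R$.

Cover each summand of $\mathcal K$ by balls of radius $\varepsilon/R$, using Lemma 16. This shows that we may take
$$T=CR\,\ell_R\,(R/\varepsilon)^{1/\alpha}.$$

For a uniformly convex norm, $\ell_R=M^R\ell_0$ and $R=O(\log(2/\varepsilon))$, so $T$ is polynomially bounded. Passing to an equivalent norm only rescales $f$, $c'$ and $\varepsilon$ by constants. This covers all superreflexive spaces. $\square$

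### 2.7 Proof of Theorem 1

By Section 2.1 and Lemmas 9, 11 and 12, it remains to deduce (a) from (d).

Fix $\varepsilon\in(0,1)$. Take $n$ and the fast chain from Lemma 6, and let $\mathcal K$ and $T$ be given for that chain by Lemma 17. Put $d=\operatorname{dist}(S_N/N,\mathcal K)$. The distance to $\mathcal K$ is convex and $1$-Lipschitz. So, for a stationary start,
$$\mathbb Ee^{c'nd}\le\exp(\varepsilon n+T+4\sqrt n).$$
For a general start, apply the Cauchy–Schwarz inequality to $e^{c'nd/2}$ and then Markov's inequality. Outside an event of probability at most $We^{-t}$, we obtain
$$c'd\le\varepsilon+\frac{2t+T}n+\frac4{\sqrt n}. \tag{12}$$

Let $x_i$ be the centers of the balls that cover $\mathcal K$. Choose $u_i$ in the unit ball of $X^*$ with $\langle u_i,x_i\rangle=|x_i|$. Some $x_i$ lies within $d+\varepsilon$ of $S_N/N$. Hence
$$|S_N|\le\max_i\langle u_i,S_N\rangle+2N(d+\varepsilon). \tag{13}$$
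There are at most $e^T$ functionals. By Lemma 8, outside an event of probability at most $4We^{-t}$,
$$\max_i\langle u_i,S_N\rangle\le2\sigma\sqrt{\frac{N(t+T)}g}+\frac{2(t+T)}g. \tag{14}$$

Combine (12)–(14), using $\sigma\le1$ and $n\ge2gN/5$. If $T\le gN$, then with probability at least $1-5We^{-t}$,
$$|S_N|\le2\sigma\sqrt{\frac{Nt}g}+\frac{Ct}g+CN\Big(\varepsilon+\sqrt{\frac T{gN}}\Big).$$
Here $C\ge1$ does not depend on $\varepsilon$. If $T>gN$, the same bound follows from $|S_N|\le N$. Thus (a) holds with
$$\omega(x)=C\inf_{0<\varepsilon<1}\Big(\varepsilon+\sqrt{T(\varepsilon)/x}\Big), \tag{15}$$
which tends to zero as $x\to\infty$. $\square$

### 2.8 Expanders, and proofs of Theorem 2 and Corollary 3

**Lemma 18** *A uniformly convex space in which (c) fails contains expanders.*

**Proof:** Fix a small $\eta>0$. Use the failure of (c) for $N=2$ and a sufficiently small $\delta$. By uniform convexity, we get a stationary chain with $g\ge1/2$ and a mean-zero $f$ such that
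$$|f|\le1,\qquad\mu(|f|)\ge\tfrac12,\qquad\Pr\{|f(s_1)-f(s_2)|>\eta\}<\eta .$$
The symmetric weights $w(s,s')=(\mu_sP_{ss'}+\mu_{s'}P_{s's})/2$ satisfy
$$w(A\times A^c)\ge g\,\mu(A)\mu(A^c)\ge\tfrac14\min(\mu(A),\mu(A^c)).$$

We first pass to bounded degree by the cloud construction of Papadimitriou and Yannakakis (1991). For a large $R$, let $V$ consist of the triples $(s,s',k)$ with $1\le k\le\lceil Rw(s,s')\rceil$. Match $(s,s',k)$ with $(s',s,k)$ when $s\ne s'$. The triples with a given first coordinate form a cloud. On each cloud, place a graph with degree at most $d_0$ and expansion at least $h_0$. Such graphs exist in every size, for absolute constants $d_0,h_0>0$ [see Hoory, Linial and Wigderson (2006)].

Let $U\subset V$ contain at most half of the vertices. Let $U'$ be the union of the clouds in which $U$ has a majority, and put $a=\#(U\triangle U')$. At least $h_0a$ cloud edges leave $U$. For large $R$, the number of matching edges leaving $U$ is at least
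$$\tfrac18\min\big(\#U',\#(V\setminus U')\big)-a\ge\tfrac18\#U-\tfrac98a .$$
So the graph has expansion at least $h=\min(1/16,h_0/18)$.

Map the vertex $(s,s',k)$ to $f(s)$. By Jensen's inequality, the mean distance between two independent values of $f$ is at least $1/2$. For large $R$, the average distance between the images of two vertices is therefore at least $2/5$. Also, at most $\eta\,\#V$ edges have length greater than $\eta$. Delete those edges.

Next we restore expansion. Let $U$ be a largest set, possibly empty, that has at most $\#V/2$ vertices and at most $(h/2)\#U$ remaining outgoing edges. The original expansion gives $\#U\le(2\eta/h)\#V$. We claim that the remaining graph on $V\setminus U$ has expansion at least $h/2$.

Otherwise, some nonempty set $U_1$ with $\#U_1\le(\#V-\#U)/2$ violates this bound. Then $U\cup U_1$ has at most $(h/2)\#(U\cup U_1)$ remaining outgoing edges. By maximality, it contains more than half of $V$. Applying the original expansion to its complement gives
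$$\frac h2(\#V-\#U)\le\eta\,\#V+\frac h4(\#V+\#U).$$
This is impossible for $\eta<h/10$, and the claim follows.

On the resulting graph, $f/\eta$ gives every edge length at most one. For small $\eta$, its average distance is at least $1/(4\eta)$. The bounds on degree and expansion do not depend on $\eta$, so we may let $\eta\to0$. $\square$

**Proof of Theorem 2:** Consider a graph with degree at most $d$, expansion at least $h$ and Laplacian $\Delta$. By Cheeger's inequality, the symmetric matrix $P=I-\Delta/d$ has gap at least $h^2/(2d^2)$. If all edges have length at most one under $f$, then $|f-Pf|\le1$. Property (d) then bounds $\|f-\mu(f)\|_2$, and hence the average distance. So $X$ does not contain expanders.

Conversely, containing expanders and property (d) are both unchanged by an equivalent renorming. Lemma 18 and Theorem 1 therefore give (a)–(d) for a superreflexive space without expanders. By Lemma 17, $T(\varepsilon)\le C\varepsilon^{-a}$ for some $a>0$. Then (15) gives $\omega(x)\le C'x^{-1/(a+2)}$ for $x>1$. For $x\le1$, inequality (a) with this remainder is trivial. The assertion about $q$ follows from Lemmas 11 and 12. $\square$

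**Proof of Corollary 3:** Up to a factor of two, (d) says that $(I-P)^{-1}(I-\Pi)$ has norm at most $\Gamma/g$ on $L_2(\mu;X)$. Such a bound passes to subspaces and quotients. The adjoint is the corresponding operator for the time-reversed chain, which has the same gap. This proves the statement about $X^*$.

Suppose now that $X_0$ and $X/X_0$ satisfy (d) with constant $\Gamma$. Put $k=\lceil24\Gamma/g\rceil$ and $A=k^{-1}\sum_{t=1}^kP^t$. On mean-zero functions,
$$A=k^{-1}(P-P^{k+1})(I-P)^{-1}.$$
So $A$ has norm at most $1/12$ on such functions with values in either space.

Let $f$ be $X$-valued, with mean zero and $\|f\|_2=1$. Lift the image of $Af$ from the quotient and center the lift. This gives $Af=f_1+f_2$, where both terms have mean zero, $f_1$ takes values in $X_0$, and $\|f_2\|_2\le1/4$. Hence
$$\|A^2f\|_2\le\tfrac5{48}+\tfrac14<\tfrac12 .$$
It follows that $\frac12\le\|f-A^2f\|_2\le2k\|f-Pf\|_2$, which is (d) for $X$. $\square$
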